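# Boost-and-Skip Beyond Gaussian Data: Sharp Guarantees for Minority Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Boost-and-Skip generates minority samples by starting a reverse diffusion late, from noise of inflated variance. Its low-density guarantee was proved for Gaussian data. We show that the Gaussian formula is a sharp lower bound far beyond that case. For every sub-Gaussian data law, the ratio of the generated law to the data law is everywhere at least an explicit constant times the Gaussian ratio. The constant is optimal, and it equals one below an explicit signal-to-noise ratio. For arbitrary data, we bound the tail variance of the output on both sides. The bounds are sharp and differ by a factor of at most four, and the lower one is the Gaussian formula. The ordinary variance can decrease, even for strongly log-concave data, but under positive dependence the covariance and the mass of every low-density set increase. Finally, on many equidistant modes, the sampler asymptotically performs exact temperature sampling.

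## 1. Introduction

Minority generation is the task of sampling from low-density regions of a data distribution. Um, Kim and Ye (2025) proposed *Boost-and-Skip*, which does this without guidance. It skips the first part of the reverse process and initializes the rest with $\mathcal N(0,\gamma^2I)$, where $\gamma>1$.

Their justification is an exact computation for Gaussian data. Their Proposition 3.2 gives the output law, and their Corollary 3.3 gives the threshold on $\gamma$ above which the variance grows. The computation relies on the score being linear. It therefore does not cover data with several modes, bounded support or low-dimensional support. Results for general data bound how far a wrong initialization can move the output (Appendix A), but minority generation depends on where the mass goes.

We answer this question by comparing general data with Gaussian data. As in the original computation, we use the exact score in continuous time. We prove the following.

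- **Pointwise amplification.** Every sub-Gaussian law is amplified at every point at least as much as the corresponding Gaussian, up to an optimal constant (Theorem 3.2).
- **A universal threshold.** For arbitrary data, we find the exact range of the output's tail variance. The Gaussian threshold is necessary and sufficient for amplifying all laws of a given tail variance (Theorem 3.3 and Corollary 3.4).
- **Emphasis at every density level.** The covariance statement fails in general (Proposition 3.1). It holds under positive dependence, together with emphasis of all low-density sets (Theorem 3.5). On equidistant modes, rarer modes always gain more, and we identify the resulting temperature (Theorem 3.6).

## 2. Background

Let $p$ be a probability measure on $\mathbb R^d$. The variance-preserving SDE (Song et al., 2021) and its reverse are

$$
dx=-\tfrac12\beta(t)x\,dt+\sqrt{\beta(t)}\,dB,\qquad
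dx=\big[-\tfrac12\beta(t)x-\beta(t)\nabla\log p_t(x)\big]dt+\sqrt{\beta(t)}\,d\tilde B,
$$

where $p_t$ is the density of the forward process started from $p$. Fix the starting time $t=T_{\rm skip}>0$ and put

$$
\alpha=e^{-\frac12\int_0^t\beta}\in(0,1),\qquad \sigma^2=1-\alpha^2 .
$$

Write $\varphi_C$ for the density of $\mathcal N(0,C)$, so that $p_t(y)=\int\varphi_{\sigma^2I}(y-\alpha x)\,p(dx)$. When $p$ has a density, also written $p$, its minority sets are $\mathcal S_\epsilon=\{x:p(x)<\epsilon\}$.

**The output law.** Started at $y$ and run down to time zero, the reverse SDE samples the conditional law of $x(0)$ given $x(t)=y$ (Haussmann and Pardoux, 1986). By Bayes' rule, the initialization $\mathcal N(m,\Gamma)$, with $\Gamma\succ0$, produces

$$
q(dx)=w_p(x)\,p(dx),\qquad
w_p(x)=\int\frac{\varphi_{\sigma^2I}(y-\alpha x)\,\varphi_\Gamma(y-m)}{p_t(y)}\,dy. \tag{1}
$$

We call $w_p$ the *amplification factor*.

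Boost-and-Skip is the case $m=0$, $\Gamma=\gamma^2I$. We use this initialization, with any $\gamma>0$, unless stated otherwise. Set

$$
s=\alpha^2/\sigma^2,\qquad v=\alpha^2\gamma^2/\sigma^4,\qquad M(\theta)=\int e^{\langle\theta,x\rangle-s|x|^2/2}\,p(dx).
$$

The substitution $\theta=\alpha y/\sigma^2$ turns (1) into

$$
q=\mathbb E\,\nu_\theta,\qquad
\nu_\theta(dx)=\frac{e^{\langle\theta,x\rangle-s|x|^2/2}}{M(\theta)}\,p(dx),\qquad \theta\sim\mathcal N(0,vI). \tag{2}
$$

**The Gaussian case.** Let $G=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, and let $S=\sigma^2I+\alpha^2\Sigma$. From the initialization $\mathcal N(m,\Gamma)$, the output is $\mathcal N(\hat\mu,\hat\Sigma)$, where

$$
\hat\mu=\mu+\alpha\Sigma S^{-1}(m-\alpha\mu),\qquad
\hat\Sigma=\Sigma+\alpha^2\Sigma S^{-1}(\Gamma-S)S^{-1}\Sigma. \tag{3}
$$

This is Proposition 3.2 of Um et al. (2025), with the matrices ordered so that they need not commute. In particular,

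$$
w_G(x)=\varphi_{\hat\Sigma}(x-\hat\mu)\big/\varphi_\Sigma(x-\mu).
$$

For $\Sigma=\lambda I$ and $\Gamma=\gamma^2I$, their Corollary 3.3 amounts to saying that the variance grows exactly when

$$
\gamma^2>1+\alpha^2(\lambda-1). \tag{4}
$$

## 3. Low-density emphasis for general data

### 3.1. Towards a general amplification theorem

A first guess is that boosting always increases the variance. This holds for almost all centered bounded data when $\alpha$ is small, but it can fail badly for strong boosts.

**Proposition 3.1.**

*(a) Let $X\sim p$ be centered and bounded, and fix $\gamma$. As $\alpha\to0$,*

$$
\operatorname{tr}\operatorname{Cov}(q)-\operatorname{tr}\operatorname{Cov}(p)=\tfrac12\alpha^2(\gamma^2-1)\operatorname{Var}(|X|^2)+O(\alpha^3).
$$

*(b) For all $\lambda,\delta>0$, there is an even, $\lambda^{-1}$-strongly log-concave density $p$, in some dimension, such that for every $\alpha$ and all sufficiently large $\gamma$,*

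$$
\operatorname{tr}\operatorname{Cov}(q)<\delta\operatorname{tr}\operatorname{Cov}(p).
$$

The proof is in Appendix B.1. By part (b), a general theorem must concern something other than the covariance. We study $w_p$ itself, which determines the probability of every event.

### 3.2. A sharp pointwise comparison with Gaussian data

Call $p$ *$(\mu,\Sigma)$-sub-Gaussian* if

$$
\int e^{\langle u,x-\mu\rangle}p(dx)\le e^{u^\top\Sigma u/2}\qquad\text{for all }u\in\mathbb R^d .
$$

Every bounded law, strongly log-concave law and finite Gaussian mixture has this property for some $(\mu,\Sigma)$. No density is required.

**Theorem 3.2.** *Let $p$ be $(\mu,\Sigma)$-sub-Gaussian with $\Sigma\succ0$, let $G=\mathcal N(\mu,\Sigma)$, and use any initialization $\mathcal N(m,\Gamma)$ with $\Gamma\succ0$. Let $h_1,\dots,h_d\in(0,2)$ be the eigenvalues of $S^{-1}H$, where*

$$
S=\sigma^2I+\alpha^2\Sigma,\qquad H=2(\sigma^{-2}I+\Gamma^{-1})^{-1}.
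$$

*Then, for every $x\in\mathbb R^d$,*

$$
w_p(x)\ \ge\ c_*\,w_G(x),\qquad c_*=\prod_{i:\,h_i<1}\sqrt{h_i(2-h_i)}. \tag{5}
$$

*If $\Gamma=\gamma^2I$ with $\gamma>\sigma$, the constant $c_*$ is optimal for every $\alpha,\gamma,m,\mu,\Sigma$. In that case $c_*=1$ if and only if*

$$
\frac{\alpha^2}{\sigma^2}\,\lambda_{\max}(\Sigma)\le\frac{\gamma^2-\sigma^2}{\gamma^2+\sigma^2}. \tag{6}
$$

The proof is in Appendix B.2. The theorem gives $q(A)\ge c_*\int_Aw_G\,dp$ for every event $A$. If (4) holds with $\lambda=\lambda_{\max}(\Sigma)$, then $\log w_G$ is a strictly convex quadratic. Every event outside the explicit ellipsoid $\{c_*w_G\le1\}$ is then amplified, by a factor that grows exponentially in its squared distance from the center.

Under (6), nothing is lost relative to the Gaussian formula, in any dimension. For $\alpha=0.01$ and $\gamma^2=6.5$, values of the size used by Um et al., this allows $\lambda_{\max}(\Sigma)\le7300$. Beyond (6), only the eigenvalues of $\Sigma$ that violate it affect $c_*$.

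### 3.3. Variance amplification for every distribution

We now remove all assumptions on $p$. Define its *tail variance* by

$$
V(p)=\inf\Big\{u>0:\int e^{|x|^2/(2u)}p(dx)<\infty\Big\}\in[0,\infty].
$$

For $\mathcal N(\mu,\Sigma)$ this equals $\lambda_{\max}(\Sigma)$. For $\lambda\in[0,\infty]$, put $\ell=\ell(\lambda)=(s+1/\lambda)^{-1}$ and

$$
F_-(\lambda)=\ell+v\ell^2,\qquad
F_+(\lambda)=\begin{cases}\ell/(1-v\ell),& v\ell\le\frac12,\\[2pt] 4v\ell^2,& v\ell\ge\frac12.\end{cases}
$$

Both functions are continuous and finite on $[0,\infty]$, and $F_+\le4F_-$. For finite $\lambda$, the lower function is the Gaussian variance in (3):

$$
F_-(\lambda)=\lambda+\frac{\alpha^2\lambda^2(\gamma^2-\sigma^2-\alpha^2\lambda)}{(\sigma^2+\alpha^2\lambda)^2}.
$$

**Theorem 3.3.** *For every probability measure $p$ on $\mathbb R^d$,*

$$
F_-(V(p))\le V(q)\le F_+(V(p)).
$$

*Conversely, for every $d,\alpha,\gamma$ and $0<\lambda<\infty$, each value in $[F_-(\lambda),F_+(\lambda)]$ equals $V(q)$ for some $p$ with $V(p)=\lambda$.*

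The proof is in Appendix B.3. Thus Gaussian data are the least amplified among all laws with the same tail variance. The theorem also shows a limit of the method. The output always has $V(q)<\infty$, so no boost preserves tails heavier than Gaussian.

**Corollary 3.4.** *Let $0<\lambda<\infty$.*

*(a) The inequality $V(q)>V(p)$ holds for all $p$ with $V(p)=\lambda$ if and only if (4) holds.*

*(b) Suppose (4) holds, $V(p)\le\lambda$, and $p$ has a positive continuous density. Then $\inf_{\mathcal S_\epsilon}w_p\to\infty$ as $\epsilon\to0$. In particular, $q(\mathcal S_\epsilon)/p(\mathcal S_\epsilon)\to\infty$.*

*(c) Suppose $p$ has a positive continuous density with $\log p(x)\sim-|x|^2/(2\lambda)$ as $|x|\to\infty$. Then $q(x)=p(x)^{\lambda/F_-(\lambda)+o(1)}$ as $|x|\to\infty$.*

The proof is in Appendix B.4. Part (c) covers every bounded law convolved with $\mathcal N(0,\lambda I)$.

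### 3.4. Emphasis at every density level

The corollary concerns the far tails. For two families of data, we can control all density levels at once.

**Positively dependent data.** Fix an orthogonal decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_n$, and write $x=(x_1,\dots,x_n)$. Call a function *increasing* if it depends only on $(|x_1|,\dots,|x_n|)$ and is nondecreasing in each entry. Define *decreasing* in the same way. Following Esary, Proschan and Walkup (1967), the block norms are *associated* under $p$ if

$$
\int fg\,dp\ge\int f\,dp\int g\,dp\qquad\text{for all increasing }f,g\ge0 .
$$

**Theorem 3.5.** *Suppose $p$ has a density, $p/\varphi_{\lambda I}$ is decreasing, and the block norms are associated. If (4) holds, then*

$$
\operatorname{Cov}(q)\succ\operatorname{Cov}(p)\qquad\text{and}\qquad q(\mathcal S_\epsilon)\ge p(\mathcal S_\epsilon)\quad\text{for every }\epsilon>0 .
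$$

The proof is in Appendix B.5. The law $\mathcal N(0,\lambda I)$ shows that the threshold cannot be lowered. Association cannot be dropped, because the example in Proposition 3.1(b) satisfies the other hypotheses.

Nondecreasing functions of independent real random variables are associated (Esary et al., 1967). The theorem therefore covers:

- rotation-invariant $\lambda^{-1}$-strongly log-concave laws, including all even ones on the line;
- products of such laws;
- Gaussian scale mixtures $\sqrt\xi\,\Sigma^{1/2}Z$, with $0\prec\Sigma\preceq\lambda I$ and $\xi\in(0,1]$ independent of $Z\sim\mathcal N(0,I)$. Here the blocks are the axes of an eigenbasis of $\Sigma$.

**Equidistant modes.** Let $p=\sum_{i=1}^K\pi_i\delta_{z_i}$ with all $\pi_i>0$. Assume that the points $z_i$ have equal norms and that $|z_i-z_j|^2=2r^2>0$ for $i\ne j$. One-hot encoded classes are an example. Write $\hat\pi_i=q(\{z_i\})$ and $b=r\alpha\gamma/\sigma^2$.

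**Theorem 3.6.**

*(a) For all $\alpha$ and $\gamma$, if $\pi_i<\pi_j$, then $\hat\pi_i/\pi_i>\hat\pi_j/\pi_j$.*

*(b) Let $K\to\infty$, with the other parameters depending on $K$. Suppose that*

$$
b/\sqrt{2\log K}\to\tau\in(0,\infty),\qquad \log(\pi_{\max}/\pi_{\min})=o(\sqrt{\log K}).
$$

*Then there are temperatures $\tau_K\to\max(1,\tau)$ such that*

$$
\sum_{i=1}^K\left|\hat\pi_i-\frac{\pi_i^{1/\tau_K}}{\sum_j\pi_j^{1/\tau_K}}\right|\longrightarrow0 .
$$

The proof is in Appendix B.6. Proposition 3.1 of Um et al. shows that scaling the score does not in general produce the tempered marginals. In this model, boosting the initialization does produce a tempered output. The limiting temperature stays at one until $b$ reaches $\sqrt{2\log K}$, and then grows in proportion to $\gamma$.

## 4. Conclusion

The Gaussian analysis of Boost-and-Skip gives sharp lower bounds for general data. It bounds the amplification factor of every sub-Gaussian law and the output tail variance of every law. The same threshold gives covariance amplification under positive dependence, although not for all data.

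Our results assume the exact score and do not treat discretization. Bounded data have tail variance zero, so for them the informative statements are those of Sections 3.1, 3.2 and 3.4. We do not characterize all laws whose ordinary covariance increases.

## Impact Statement

This work is theoretical. It shows that boosting can reduce variance and always removes heavy tails, so applications that need coverage of a particular rare group should check that coverage directly.

## A. Related work

The closest result is the Gaussian computation of Um et al. (2025). Hurault et al. (2026) also propagate initialization errors in mean and covariance for Gaussian data. For non-Gaussian data, Strasman et al. (2026) prove contraction in weighted total variation, and Chen et al. (2026) prove contraction in relative Fisher divergence. The latter also observe numerically that a wrong initialization changes mode weights. These contraction results are upper bounds on a discrepancy, whereas ours bound the mass that rare regions gain.

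Hammani and Boyer (2026) prove Gaussian-type quantile bounds for Brownian samplers, under an assumption on the target. The finiteness of $V(q)$ is a statement of that kind, and Theorem 3.3 adds sharp two-sided constants for all data. Li et al. (2026) temper mode weights by modifying the score, using an approximation for well-separated modes. Theorem 3.6 leaves the score unchanged.

Several of our tools are classical. Formula (1) is one Richardson–Lucy update (Richardson, 1972; Lucy, 1974). Writing the exponential of a quadratic as a Gaussian average of exponentials is standard for sub-Gaussian vectors (Hsu et al., 2012). The transition and exponent in Theorem 3.6 are those of the random energy model (Derrida, 1981; Ruelle, 1987), which Ambrogioni (2023) and Biroli et al. (2024) applied to memorization in diffusion models. Our proof of that theorem uses the Gumbel representation of the softmax (McFadden, 1974).

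## B. Proofs

### B.1. Proof of Proposition 3.1

**(a)** Let $f$ be bounded on the support of $p$, and set $\Lambda(s,\theta)=\int f\,d\nu_\theta$. Its derivatives of order at most three are joint cumulants of bounded variables, so they are uniformly bounded. Since $X$ is centered,

$$
\partial_s\Lambda(0,0)=-\tfrac12\operatorname{Cov}(f(X),|X|^2),\qquad
\Delta_\theta\Lambda(0,0)=\operatorname{Cov}(f(X),|X|^2).
$$

Expand $\Lambda$ with remainder $O(|\theta|^3+s|\theta|+s^2)$ and average over $\theta\sim\mathcal N(0,vI)$. This gives

$$
\int f\,dq-\int f\,dp=\tfrac12(v-s)\operatorname{Cov}(f(X),|X|^2)+O(\alpha^3).
$$

Here $v-s=\alpha^2(\gamma^2-1)+O(\alpha^4)$. Taking $f$ to be a coordinate shows that the squared norm of the mean of $q$ is $O(\alpha^4)$. Taking $f=|x|^2$ then proves the claim.

**(b)** Write $x=(x_1,x')\in\mathbb R\times\mathbb R^n$, and define

$$
\mathcal E=\{x_1^2+\sqrt n\,|x'|^2\le1\},\qquad
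p(x)\propto\mathbf 1_{\mathcal E}(x)\,e^{-|x|^2/(2\lambda)-L|x'|^2}.
$$

For $L\ge0$, this density is even and $\lambda^{-1}$-strongly log-concave. As $L\to\infty$ with $n$ fixed, the law of $x_1$ tends to $\mathcal N(0,\lambda)$ conditioned on $[-1,1]$. The variance $V_0>0$ of this limit does not depend on $n$. For each $n$, choose $L$ so that $\operatorname{tr}\operatorname{Cov}(p)\ge V_0/2$.

In (2), write $\theta=\sqrt v\,g$ with $g=(g_1,g')$ standard normal. Let $\gamma\to\infty$ with $\alpha$ fixed. Since $p$ has support $\mathcal E$, the measure $\nu_\theta$ concentrates at the unique maximizer of $\langle g,\cdot\rangle$ on $\mathcal E$, namely

$$
\frac{(g_1,\ g'/\sqrt n)}{(g_1^2+|g'|^2/\sqrt n)^{1/2}}.
$$

By bounded convergence,

$$
\lim_{\gamma\to\infty}\int|x|^2dq=\mathbb E\,\frac{g_1^2+|g'|^2/n}{g_1^2+|g'|^2/\sqrt n}.
$$

The ratio is at most one and tends to zero in probability as $n\to\infty$. Choose $n$ so that its expectation is below $\delta V_0/2$. ∎

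### B.2. Proof of Theorem 3.2

**Normalization.** Fix $x$. As a function of $y$, the numerator in (1) is proportional to $\exp(-(y-y_x)^\top H^{-1}(y-y_x))$, where

$$
y_x=\tfrac12H(\alpha x/\sigma^2+\Gamma^{-1}m).
$$

Since $0\prec H\prec2\sigma^2I\preceq2S$, each $h_i$ lies in $(0,2)$.

Choose an orthogonal $O$ with $O^\top S^{-1/2}HS^{-1/2}O=\operatorname{diag}(h_i)$, and substitute $y=\alpha\mu+S^{1/2}Oz$. Let $a$ be the point corresponding to $y_x$. The noisy density of $G$ becomes the standard normal density $\phi$. The noisy density of $p$ becomes a positive density $f$ satisfying

$$
\int e^{\langle u,z\rangle}f(z)\,dz\le e^{|u|^2/2}=\int e^{\langle u,z\rangle}\phi(z)\,dz\qquad(u\in\mathbb R^d). \tag{7}
$$

With $k_i(z_i)=e^{-(z_i-a_i)^2/h_i}$ and $k=\prod_ik_i$, we have

$$
\frac{w_p(x)}{w_G(x)}=\frac{\int k/f}{\int k/\phi}. \tag{8}
$$

We also write $\phi$ for the one-dimensional standard normal density. Completing the square gives

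$$
\int \frac{k_i}{\phi}=2\pi\sqrt{\frac{h_i}{2-h_i}}\;e^{a_i^2/(2-h_i)}. \tag{9}
$$

**A test function.** Define $\psi(z)=\prod_i\psi_i(z_i)$ by

$$
\psi_i(z_i)=\begin{cases}k_i(z_i)/\phi(z_i)^2,&h_i\ge1,\\[2pt] \exp\big(2a_iz_i/(2-h_i)\big),&h_i<1.\end{cases}
$$

In the first case, $\log\psi_i$ is a quadratic with leading coefficient $1-1/h_i\ge0$. For $c\ge0$ and a standard normal $g$, we have $e^{cz_i^2}=\mathbb E\,e^{\sqrt{2c}\,gz_i}$. Hence $\psi$ is a positive mixture of the functions $e^{\langle u,z\rangle}$. By (7) and Tonelli's theorem, $\int\psi f\le\int\psi\phi$, and the latter is finite by (9). The Cauchy–Schwarz inequality now gives

$$
\int\frac kf\ \ge\ \frac{(\int\sqrt{k\psi})^2}{\int\psi f}\ \ge\ \prod_{i=1}^d\frac{(\int\sqrt{k_i\psi_i})^2}{\int\psi_i\phi}. \tag{10}
$$

If $h_i\ge1$, the $i$-th factor equals $\int k_i/\phi$. If $h_i<1$, put $u_i=2a_i/(2-h_i)$. The factor is then

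$$
2\pi h_i\exp\Big(a_iu_i+\frac{h_iu_i^2}4-\frac{u_i^2}2\Big)=2\pi h_i\,e^{a_i^2/(2-h_i)}=\sqrt{h_i(2-h_i)}\int\frac{k_i}\phi .
$$

Combining (8) and (10) proves (5).

**Optimality.** Let $\Gamma=\gamma^2I$ with $\gamma>\sigma$. Then $H=\bar hI$, where $\bar h=2\sigma^2\gamma^2/(\sigma^2+\gamma^2)$. Put

$$
\lambda_c=\frac{\bar h-\sigma^2}{\alpha^2}=\frac{\sigma^2}{\alpha^2}\,\frac{\gamma^2-\sigma^2}{\gamma^2+\sigma^2}>0 .
$$

All $h_i\ge1$ exactly when $\lambda_{\max}(\Sigma)\le\lambda_c$, which is (6).

Obtain $\Sigma'$ from $\Sigma$ by replacing each eigenvalue $\lambda_i$ with $\min(\lambda_i,\lambda_c)$. The law $p=\mathcal N(\mu,\Sigma')$ is $(\mu,\Sigma)$-sub-Gaussian. For this law, $f$ is centered Gaussian with covariance $\operatorname{diag}(\min(1,h_i))$.

The map $x\mapsto a$ is an affine bijection, so we may choose $x$ with $a=0$. The integral $\int k/f$ factorizes. Its $i$-th factor is $\int k_i/\phi$ when $h_i\ge1$, and $2\pi h_i$ when $h_i<1$. Equality therefore holds in (5) at this $x$. ∎

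### B.3. Proof of Theorem 3.3

Let $\lambda=V(p)$. If $\lambda<\infty$, take any finite $\lambda'>\lambda$. Otherwise take $\lambda'=\infty$. In both cases,

$$
C_0=\int e^{|x|^2/(2\lambda')}\,p(dx)<\infty.
$$

Write $\ell'=\ell(\lambda')$. Constants below may depend on $p,d,\alpha,\gamma,\lambda'$. For $u\in(0,\infty]$, define

$$
\kappa(u)=\frac v{1+v\ell(u)}-s=\frac1u-\frac1{F_-(u)}.
$$

**Lower bound.** Since $1/\ell'=s+1/\lambda'$, Young's inequality gives

$$
\langle\theta,x\rangle-\frac{s|x|^2}2\le\frac{\ell'|\theta|^2}2+\frac{|x|^2}{2\lambda'}.
$$

Thus $M(\theta)\le C_0e^{\ell'|\theta|^2/2}$. Inserting this into (2) and evaluating the Gaussian integral yields

$$
w_p(x)\ge C_0^{-1}(1+v\ell')^{-d/2}\,e^{\kappa(\lambda')|x|^2/2}. \tag{11}
$$

If $\lambda=0$, the lower bound is trivial. Otherwise, suppose $\int e^{|x|^2/(2u)}dq<\infty$. By (11) and the definition of $V(p)$, we have $1/u+\kappa(\lambda')\le1/\lambda$. Letting $\lambda'\to\lambda$ gives $u\ge F_-(\lambda)$.

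**Upper bound.** Some ball has positive $p$-mass, so $M(\theta)\ge e^{-C(1+|\theta|)}$. For $z\in\mathbb Z^d$, let $Q_z=z+[0,1)^d$. Markov's inequality gives

$$
p(Q_z)\le\exp\big(-|z|^2/(2\lambda')+C(1+|z|)\big).
$$

Consequently,

$$
\nu_\theta(Q_z)\le\min\Big\{1,\ \exp\Big(\langle\theta,z\rangle-\frac{|z|^2}{2\ell'}+C(1+|z|+|\theta|)\Big)\Big\}.
$$

Fix $a\in[0,1]$ and use $\min(1,u)\le u^a$. Shifting the Gaussian gives

$$
\mathbb E\,e^{a\langle\theta,z\rangle+C|\theta|}=e^{a^2v|z|^2/2}\,\mathbb E\,e^{C|\theta+avz|}\le e^{a^2v|z|^2/2+C'(1+|z|)}.
$$

Therefore

$$
q(Q_z)\le\exp\Big(-\Big(\frac a{\ell'}-a^2v\Big)\frac{|z|^2}2+C''(1+|z|)\Big).
$$

For $a=\min\{1,1/(2v\ell')\}$, we have $a/\ell'-a^2v=1/F_+(\lambda')$. Summing over the cubes gives $V(q)\le F_+(\lambda')$. Now let $\lambda'\to\lambda$.

**Every intermediate value occurs.** It suffices to take $d=1$, because for data on a coordinate axis only that coordinate of $\theta$ matters. Fix $0<\lambda<\infty$ and $\lambda_1\in[0,\lambda]$. Put $\ell=\ell(\lambda)$, $\ell_1=\ell(\lambda_1)$ and $x_n=n!$. Define

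$$
p=\tfrac12\mathcal N(0,\lambda_1)+c\sum_{n\ge1}2^{-n}e^{-x_n^2/(2\lambda)}\delta_{x_n},
$$

where $c$ gives the sum mass $1/2$ and $\mathcal N(0,0)=\delta_0$. Then $V(p)=\lambda$.

Let $\theta=zx_n$ with $z$ in a fixed compact set. As $n\to\infty$, uniformly in $z$, the contributions to $M(\theta)$ are as follows.

- The atom $x_n$ contributes $\exp\big(x_n^2(z-\frac1{2\ell}+o(1))\big)$.
- The Gaussian component contributes $\exp\big(x_n^2(\ell_1z^2/2+o(1))\big)$.
- The earlier atoms contribute at most $e^{|\theta|x_{n-1}}=e^{o(x_n^2)}$.
- The later atoms contribute at most one, since eventually $x_{n+1}\ge2|\theta|/s$.

It follows that

$$
\nu_{zx_n}(\{x_n\})=\exp\Big(-x_n^2\Big[\Big(\frac1{2\ell}+\frac{\ell_1z^2}2-z\Big)_++o(1)\Big]\Big).
$$

The event $|\theta|>Ax_n$ has probability at most $2e^{-A^2x_n^2/(2v)}$, which is negligible for large $A$. Laplace's method gives $q(\{x_n\})=e^{-x_n^2(J(\ell_1)+o(1))}$, where

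$$
J(\ell_1)=\min_{z\in\mathbb R}\Big\{\frac{z^2}{2v}+\Big(\frac1{2\ell}+\frac{\ell_1z^2}2-z\Big)_+\Big\}.
$$

The function $J$ is nondecreasing. It is continuous on $[0,\ell]$, because comparison with $z=0$ confines the minimizers to a fixed compact set.

At $\ell_1=\ell$, the positive part equals $\ell(z-1/\ell)^2/2$, so $1/(2J(\ell))=F_-(\lambda)$. At $\ell_1=0$, the minimizer is $\min\{v,1/(2\ell)\}$, so $1/(2J(0))=F_+(\lambda)$.

The part of $q$ on the points $x_n$ has tail variance $1/(2J(\ell_1))$. Since $M$ is at least its Gaussian contribution, the rest of $q$ is dominated by the output for the data $\mathcal N(0,\lambda_1)$. That output has tail variance

$$
F_-(\lambda_1)\le F_-(\lambda)\le1/(2J(\ell_1)).
$$

Hence $V(q)=1/(2J(\ell_1))$. As $\lambda_1$ ranges over $[0,\lambda]$, this takes every value in $[F_-(\lambda),F_+(\lambda)]$. ∎

### B.4. Proof of Corollary 3.4

Condition (4) is equivalent to $F_-(\lambda)>\lambda$, and hence to $\kappa(\lambda)>0$. Part (a) follows from Theorem 3.3, whose lower bound is attained.

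For (b), choose $\lambda'>\lambda$ with $\kappa(\lambda')>0$. By (11), $w_p(x)\to\infty$ as $|x|\to\infty$. Since $p$ is positive and continuous, $\mathcal S_\epsilon$ avoids any given ball once $\epsilon$ is small.

For (c), we have $V(p)=\lambda$, so (11) holds for every $\lambda'>\lambda$. For each $0<\lambda''<\lambda$, there is $c>0$ with $p\ge c\varphi_{\lambda''I}$. Thus $M(\theta)\ge c'e^{\ell(\lambda'')|\theta|^2/2}$, and (2) gives $w_p(x)\le Ce^{\kappa(\lambda'')|x|^2/2}$. Letting $\lambda',\lambda''\to\lambda$ shows that $\log w_p(x)/|x|^2\to\kappa(\lambda)/2$. Therefore $\log q(x)\sim-|x|^2/(2F_-(\lambda))$. ∎

### B.5. Proof of Theorem 3.5

**Smoothing preserves monotonicity.** Let $Z$ be standard normal. In a single block, $\mathbb P(|x+cZ|\le R)$ is a nonincreasing function of $|x|$ (Anderson, 1955). Integrate over level sets and convolve one block at a time. This shows that isotropic Gaussian convolution preserves nonnegative decreasing functions. Applying it to $N-\min(f,N)$ and letting $N\to\infty$ gives the same conclusion for increasing $f\ge0$.

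**The amplification factor is increasing.** Let $G=\mathcal N(0,\lambda I)$, $S=\sigma^2+\alpha^2\lambda$ and $u=p/\varphi_{\lambda I}$. Gaussian conditioning gives

$$
\frac{p_t(y)}{\varphi_{SI}(y)}=\mathbb E\,u\Big(\frac{\alpha\lambda}{S}\,y+\sqrt{\ell(\lambda)}\,Z\Big).
$$

This function is decreasing, positive and finite. Its reciprocal $A$ is therefore increasing, with $A(0)>0$. By (4), $R=\varphi_{\gamma^2I}/\varphi_{SI}$ is increasing too. Formula (1) becomes

$$
w_p(x)=\mathbb E\,(AR)(\alpha x+\sigma Z)=A(0)\,w_G(x)+\mathbb E\,\big[(A-A(0))R\big](\alpha x+\sigma Z).
$$

The last term is nonnegative and increasing. Moreover, $w_G(x)=w_G(0)e^{\kappa(\lambda)|x|^2/2}$ with $\kappa(\lambda)>0$. Put $c_1=A(0)w_G(0)\kappa(\lambda)/2>0$. Then $w_p$ is nonnegative and increasing, and so is $w_p-c_1|x_j|^2$ for each block $j$.

**Applying association.** Since $\int w_p\,dp=1$, association gives $\int f\,dq\ge\int f\,dp$ for every increasing $f\ge0$. The density $p=u\varphi_{\lambda I}$ is decreasing, so we may take $f=\mathbf 1_{\mathcal S_\epsilon}$. This proves the claim about minority sets.

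By Theorem 3.3, $q$ has all moments. The comparison just proved shows that $p$ does too. Apply association to $|x_j|^2$ and $w_p-c_1|x_j|^2$ to obtain

$$
\int|x_j|^2dq-\int|x_j|^2dp\ge c_1\operatorname{Var}_p(|x_j|^2)>0.
$$

The last inequality holds because $p$ has a density. Both laws are invariant under orthogonal maps of each block. They are therefore centered, and their covariances are block diagonal and scalar on each block. Hence $\operatorname{Cov}(q)\succ\operatorname{Cov}(p)$. ∎

### B.6. Proof of Theorem 3.6

Because the norms are equal, the quadratic term in (2) cancels. Let $g_1,\dots,g_K$ be independent standard normals. The differences $\langle\theta,z_i-z_j\rangle$ have the same joint law as $b(g_i-g_j)$, since their covariances are determined by the pairwise distances. Therefore

$$
\hat\pi_i=\mathbb E\,\frac{\pi_i\xi_i}{D},\qquad \xi_i=e^{bg_i},\qquad D=\sum_k\pi_k\xi_k. \tag{12}
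$$

**(a)** Let $D'$ be $D$ with $\xi_i$ and $\xi_j$ exchanged. Then $D'-D=(\pi_j-\pi_i)(\xi_i-\xi_j)$. By exchangeability,

$$
\frac{\hat\pi_i}{\pi_i}-\frac{\hat\pi_j}{\pi_j}
=\frac12\,\mathbb E\Big[(\xi_i-\xi_j)\Big(\frac1D-\frac1{D'}\Big)\Big]
=\frac{\pi_j-\pi_i}2\,\mathbb E\,\frac{(\xi_i-\xi_j)^2}{DD'}>0 .
$$

**(b)** Put $a_i=\log(\pi_i/\pi_{\max})$ and $\Delta=\log(\pi_{\max}/\pi_{\min})$. Then $a_i\in[-\Delta,0]$ and $\Delta=o(b)$.

*Representation as a maximum.* Let $\zeta_i=bg_i+e_i$, where the $e_i$ are independent standard Gumbel variables, independent of the $g_i$. Let $f$ and $\Psi$ be the density and distribution function of $\zeta_i$. Set $U=\max_i(a_i+\zeta_i)$.

Given $(g_i)$, the maximizing index is $i$ with probability $\pi_i\xi_i/D$. By (12), this index has law $\hat\pi$. On the other hand, its conditional law given $U$ is proportional to

$$
f(U-a_i)\big/\Psi(U-a_i). \tag{13}
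$$

Given $(g_i)$, the variable $U$ has the law of $\log\sum_ie^{a_i+bg_i}$ plus a standard Gumbel variable. The first term is $b$-Lipschitz in $(g_i)$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}U\le b^2+O(1)$.

The density $f$ is a convolution of log-concave densities, so it is log-concave. Also, $(\log f)''(u)=-b^{-2}+b^{-4}\operatorname{Var}(e_1\mid\zeta_1=u)$. Thus

$$
-b^{-2}\le(\log f)''\le0. \tag{14}
$$

*Location of the maximum.* Apply Laplace's method to the Gaussian–Gumbel convolution, with Gumbel argument $b^2z$. For fixed $y>0$, both $f(b^2y)$ and $1-\Psi(b^2y)$ equal $e^{-b^2(I(y)+o(1))}$, where

$$
I(y)=\min_{z\ge0}\Big\{z+\frac{(y-z)^2}2\Big\}=\begin{cases}y^2/2,&y\le1,\\ y-\frac12,&y\ge1.\end{cases}
$$

Negative Gumbel arguments contribute at most $e^{-b^2y^2/2}$ for large $b$, so they do not affect this rate.

Let $y_*>0$ solve $I(y_*)=1/(2\tau^2)=\lim(\log K)/b^2$. Then $\Psi(b^2y)^K$ tends to zero for $0<y<y_*$ and to one for $y>y_*$. Since $\Delta=o(b)$, it follows that $U/b^2\to y_*$ in probability. The variance bound then gives $\mathbb EU/b^2\to y_*$. Moreover,

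$$
\min_i\Psi(U-a_i)\ge\Psi(U)\to1\qquad\text{in probability}.
$$

*The temperature.* The differentiable concave functions $y\mapsto b^{-2}\log f(b^2y)$ converge pointwise on $(0,\infty)$ to the differentiable function $-I$. Their derivatives therefore converge locally uniformly (Rockafellar, 1970, Theorem 25.7). Hence

$$
\frac1{\tau_K}:=-(\log f)'(\mathbb EU)\longrightarrow I'(y_*)=\min(1,1/\tau).
$$

By (14),

$$
\max_i\Big|\log f(U-a_i)-\log f(U)-\frac{a_i}{\tau_K}\Big|\le\frac{\Delta\,(|U-\mathbb EU|+\Delta)}{b^2}.
$$

The right side tends to zero in probability, because $\Delta=o(b)$ and $\operatorname{Var}U=O(b^2)$. So the total variation distance between the conditional law (13) and the law proportional to $e^{a_i/\tau_K}\propto\pi_i^{1/\tau_K}$ tends to zero in probability. This distance is bounded, so averaging over $U$ proves the claim. ∎
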